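\documentclass[leqno,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\title{A short proof of a stochastic maximum principle under probability distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the necessary optimality condition of Liang and Xiong for
scalar control problems with $S$-shaped utility and probability distortion. The
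distortions are handled by one elementary lemma on quantile functions, and no
variational equation is needed. Besides their listed hypotheses, we assume that the
equation for the logarithm of the state is Lipschitz in its unknown. This is weaker
than a boundedness condition used in the original proof, and an example shows that it
cannot simply be omitted.

\medskip\noindent
{\bf Key words:} cumulative prospect theory, probability distortion, quantile
function, stochastic maximum principle

\medskip\noindent
{\bf AMS subject classifications.} Primary 93E20; Secondary 91G80.
\end{abstract}

\section{Introduction}

In expected utility theory the weight of an outcome is its probability. In the
cumulative prospect theory of Tversky and Kahneman \cite{TK}, gains and losses are
valued separately, and the weight of an outcome also depends on its rank. Jin and Zhou
\cite{JZ} solved a continuous-time portfolio problem with such preferences by
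optimizing over the quantile function of terminal wealth. Liang and Xiong
\cite[Theorem 2.6]{LX} allowed distorted running payoffs as well, and obtained a
stochastic maximum principle. That theorem is our subject.

The difficulty is that a perturbation of the control changes the ranks of the outcomes
along with their values. The proof in \cite{LX} follows this change. It establishes
uniform convergence of the perturbed distribution functions and $L^4$ convergence of
the ranks, and then computes the derivative of the objective by a truncation argument
involving second derivatives of the distortions. It also needs a fourth-moment estimate
for the state and the convergence of difference quotients to the solution of a
variational equation.

We use none of these steps. A random variable and its quantile function have the same
law, so they give the same expectation to every test function. Taylor's formula turns
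this observation into Lemma \ref{quantile}, which disposes of the distortions. We write
the state in logarithmic coordinates, where the singularity of the terminal utility at
zero disappears and $L^2$ estimates suffice. Finally, we shift the control by $\pm\ep$
on a set where it stays away from zero. This makes it easy to check that the perturbed
control is admissible, a point not addressed in \cite{LX}. The distortions need only a
bounded first derivative.

One hypothesis needs comment. The proof in \cite{LX} uses the boundedness of the state
derivatives of the drift and the volatility, although this is not among the listed
assumptions. We use a weaker condition, (H.4) below, which also admits linear wealth
equations with unbounded controls. With no such condition the statement is false
(Example \ref{counter}).

Several of the ingredients have a history. Derivatives of rank-dependent functionals
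were computed by Carlier \cite{Ca} in the concave case, and by Cao and Wan \cite{CW},
who applied them to portfolio selection. Lemma \ref{quantile} is a version of the
directional derivative of the rearrangement map, due to Mossino and Temam \cite{MT}. The
proof we give adapts the test-function description of tangent vectors to Wasserstein
space in Ambrosio, Gigli and Savar\'e \cite[Chapter 8]{AGS}. Pairing the adjoint process
with the actual increment of the state is familiar from sufficient conditions for
optimality, see Yong and Zhou \cite[Chapter 3]{YZ}. A related minimum principle, for
risk functionals assumed to be Fr\'echet differentiable, is due to Isoh\"at\"al\"a and
Haskell \cite{IH}.

Section 2 states the problem and the theorem, and Section 3 contains the whole proof.
Section 4 gives two examples concerning (H.4). Section 5 concludes.

\section{Problem Formulation and Main Result}

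Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with its augmented natural
filtration, and let $U\subseteq\RR$ be convex. We write $F_\xi$ for the distribution
function of a random variable $\xi$, and $a^\pm$ for the positive and negative parts of
$a$. The state is a strictly positive process satisfying
\begin{equation}\label{state}
dX_t=b(t,u_t,X_t)\,dt+\sigma(t,u_t,X_t)\,dW_t,\qquad X_0=x_0>0,
\end{equation}
and the objective is
\begin{equation}\label{J}
\begin{split}
J(u)={}&\EE\int_0^T\Big(\zeta_+(u_t^+)\varpi_+'\big(1-F_{u_t^+}(u_t^+)\big)
-\zeta_-(u_t^-)\varpi_-'\big(1-F_{u_t^-}(u_t^-)\big)\Big)dt\\
&+\EE\Big[l(X_T)\,w'\big(1-F_{X_T}(X_T)\big)\Big].
\end{split}
\end{equation}
The hypotheses listed in \cite{LX} are the following.
\begin{itemize}
\item[(H.1)] The measurable functions $b,\sigma:[0,T]\times U\times[0,\infty)\to\RR$
vanish at $x=0$ and are $C^1$ in $(u,x)$, with derivatives Lipschitz in $(u,x)$.
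\item[(H.2)] The utilities $\zeta_\pm,l:[0,\infty)\to[0,\infty)$ are strictly
increasing, strictly concave and differentiable on $(0,\infty)$. They vanish at $0$,
and their derivatives tend to $\infty$ there.
\item[(H.3)] The distortions $\varpi_\pm,w:[0,1]\to[0,1]$ fix $0$ and $1$, are strictly
increasing, and have bounded derivatives.
\end{itemize}
By It\^o's formula, \eqref{state} is equivalent to
$dY_t=B(t,u_t,Y_t)\,dt+S(t,u_t,Y_t)\,dW_t$ for $Y=\ln X$, where
\[
S(t,u,y)=e^{-y}\sigma(t,u,e^y),\qquad B(t,u,y)=e^{-y}b(t,u,e^y)-\tfrac12S(t,u,y)^2 .
\]
Our growth condition is
\begin{itemize}
\item[(H.4)] The derivatives $B_y$ and $S_y$ are bounded.
\end{itemize}

\begin{remark}
The boundedness of $b_x$ and $\sigma_x$ is invoked explicitly at the end of the proof of
\cite[Lemma 3.5]{LX}. It implies (H.4). Indeed, $b/x$ and $S=\sigma/x$ are then bounded
because $b$ and $\sigma$ vanish at $x=0$, and we have $S_y=\sigma_x-S$ and
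$B_y=b_x-b/x-SS_y$.
\end{remark}

The admissible controls and the standing assumption on terminal states are those of
\cite{LX}.

\begin{definition}\label{adm}
A progressively measurable $U$-valued process $u$ with $\EE\int_0^T|u_t|^4dt<\infty$ is
\emph{admissible} if, for both choices of sign,
\begin{enumerate}
\item[(1)] equation \eqref{state} has a unique solution;
\item[(2)] the laws of the variables $u_t^\pm$ have no atoms in $(0,\infty)$;
\item[(3)] $\EE\int_0^T\big|\zeta_\pm(u_t^\pm)\varpi_\pm'(1-F_{u_t^\pm}(u_t^\pm))\big|^8dt<\infty$;
\item[(4)] $\EE\int_0^T\big(|(\ln\zeta_\pm)'(u_t^\pm)|^8+|\zeta_\pm''(u_t^\pm)|^4\big)
\one_{\{u_t^\pm>0\}}\,dt<\infty$.
\end{enumerate}
\end{definition}
The indicator in (4) is implicit in \cite{LX}, since one of $u_t^\pm$ is always zero.

\begin{assumption}\label{ass}
For every admissible control, $F_{X_T}$ is continuous and
\[
\EE\big|l(X_T)w'(1-F_{X_T}(X_T))\big|^8+\EE|(\ln l)'(X_T)|^8+\EE|l''(X_T)|^4<\infty .
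\]
\end{assumption}

\noindent{\bf Problem.} Maximize $J$ over the admissible controls.
\medskip

Let $\bar u$ be a maximizer, $\bar X$ its state, and $\bar Y=\ln\bar X$. A bar over a
coefficient means that it is evaluated along $(t,\bar u_t,\bar X_t)$, or along
$(t,\bar u_t,\bar Y_t)$ in the case of $B$ and $S$. The adjoint equation is
\begin{equation}\label{adjoint}
dp_t=-(\bar b_xp_t+\bar\sigma_xq_t)\,dt+q_t\,dW_t,\qquad
p_T=l'(\bar X_T)\,w'\big(1-F_{\bar X_T}(\bar X_T)\big).
\end{equation}
Define the marginal running payoff by
\[
\kappa_t=\zeta_\pm'(\bar u_t^\pm)\,\varpi_\pm'\big(1-F_{\bar u_t^\pm}(\bar u_t^\pm)\big)
\ \text{ on }\{\pm\bar u_t>0\},\qquad \kappa_t=0\ \text{ on }\{\bar u_t=0\}.
\]

\begin{theorem}\label{thm}
Suppose that {\rm(H.1)--(H.4)} and Assumption \ref{ass} hold, and that $\bar u$ is
optimal. Then \eqref{adjoint} has an adapted solution $(p,q)$ such that, for a.e.\
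$t\in[0,T]$,
\begin{equation}\label{smp}
p_t\,b_u(t,\bar u_t,\bar X_t)+q_t\,\sigma_u(t,\bar u_t,\bar X_t)=-\kappa_t
\qquad\text{a.s. on }\{\bar u_t\ne0\}.
\end{equation}
\end{theorem}

\section{Proof of the Main Result}

The plan is to bound from below the gain in $J$ produced by a small shift of $\bar u$.
Besides It\^o calculus, we use two standard results, see \cite[Chapters 1 and 7]{YZ}.
All coefficients in them are progressively measurable.
\begin{itemize}
\item[(S)] If $\alpha,\beta$ are uniformly Lipschitz in their second argument, then
$d\Delta_t=\alpha(t,\Delta_t)dt+\beta(t,\Delta_t)dW_t$, $\Delta_0=0$, has a unique
solution and $\EE\sup_t\Delta_t^2\le C\,\EE\int_0^T(\alpha(t,0)^2+\beta(t,0)^2)dt$,
provided the right side is finite. Here $C$ depends only on $T$ and the Lipschitz
constant.
\item[(B)] A linear backward equation with bounded coefficients and terminal value in
$L^2$ has a unique adapted solution $(P,Q)$ with
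$\EE\sup_tP_t^2+\EE\int_0^TQ_t^2dt<\infty$.
\end{itemize}
Remainders will be estimated by the following consequence of the Cauchy--Schwarz
inequality and dominated convergence.
\begin{itemize}
\item[(R)] On a finite measure space, let $Z\in L^2$ and $\|d_\ep\|_2=O(\ep)$, and let
$\theta_\ep$ be uniformly bounded and tend to $0$ in measure. Then
$\int Z\theta_\ep d_\ep=o(\ep)$.
\end{itemize}

The quantile function $G(s)=\inf\{x:F_\xi(x)\ge s\}$ of $\xi$, regarded as a random
variable on $(0,1)$, has the same law as $\xi$. Moreover,
\begin{equation}\label{rank}
F_\xi(G(s))=s\quad\text{whenever $G(s)$ is not an atom of $\xi$.}
\end{equation}
The first lemma is the key step.

\begin{lemma}\label{quantile}
Let $\xi,\xi^\ep$ be real random variables with quantile functions $G,G^\ep$, and
suppose that $\|\xi^\ep-\xi\|_2=O(\ep)$. Then $\|G^\ep-G\|_2\le\|\xi^\ep-\xi\|_2$, and
for every Borel function $f$ with $f(\xi)\in L^2$,
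\[
\int_0^1f(G)(G^\ep-G)\,ds=\EE\big[f(\xi)(\xi^\ep-\xi)\big]+o(\ep).
\]
\end{lemma}

\begin{proof}
The inequality is classical. By Tonelli's theorem,
\[
\EE\big((\xi^\ep-\xi)^+\big)^2=2\iint_{x<y}\PP(\xi\le x,\ \xi^\ep>y)\,dx\,dy
\ge2\iint_{x<y}\big(F_\xi(x)-F_{\xi^\ep}(y)\big)^+dx\,dy,
\]
with equality for the pair $(G,G^\ep)$. Exchange $\xi$ and $\xi^\ep$ and add.

Let $D_\ep(f)=\int_0^1f(G)(G^\ep-G)\,ds-\EE[f(\xi)(\xi^\ep-\xi)]$. If
$f\in C_c^1(\RR)$, a primitive $\varphi$ of $f$ is bounded, and equality of laws gives
\[
\int_0^1\big(\varphi(G^\ep)-\varphi(G)\big)ds=\EE\big[\varphi(\xi^\ep)-\varphi(\xi)\big].
\]
Taylor's formula on both sides shows that $D_\ep(f)=O(\ep^2)$. In general, $D_\ep$ is
linear and $|D_\ep(f)|\le C\ep\|f(\xi)\|_2$ by the Cauchy--Schwarz inequality. Since
$C_c^1(\RR)$ is dense in $L^2$ of the law of $\xi$, we get $D_\ep(f)=o(\ep)$.
\end{proof}

We next construct the adjoint pair. Concavity and $l(0)=0$ give $0<xl'(x)\le l(x)$ for
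$x>0$. Hence, by Assumption \ref{ass} and (B), we can solve
\begin{equation}\label{logadjoint}
dP_t=-(\bar B_yP_t+\bar S_yQ_t)\,dt+Q_t\,dW_t,\qquad
P_T=\bar X_Tl'(\bar X_T)\,w'\big(1-F_{\bar X_T}(\bar X_T)\big).
\end{equation}
Put $p=P/\bar X$ and $q=(Q-\bar SP)/\bar X$. It\^o's formula for $Pe^{-\bar Y}$ yields
\[
dp=-\bar X^{-1}\big(\bar B_yP+\bar S_yQ+(\bar B-\tfrac12\bar S^2)P+\bar SQ\big)dt+q\,dW .
\]
This is \eqref{adjoint}, because $b_x=B+\frac12S^2+B_y+SS_y$ and $\sigma_x=S+S_y$. Also
$b_u=x(B_u+SS_u)$ and $\sigma_u=xS_u$, so
\[
\Gamma:=p\,\bar b_u+q\,\bar\sigma_u+\kappa=P\bar B_u+Q\bar S_u+\kappa .
\]
We have to show that $\Gamma=0$ a.e.\ on $\{\bar u\neq0\}$. Here and below,
$[0,T]\times\Omega$ carries the measure $dt\otimes d\PP$.

Take $n\ge1$ and a compact interval $I$ with rational endpoints whose closed
$1/n$-neighborhood $I'$ lies in $U\setminus\{0\}$. Set
\[
A=\Big\{(t,\omega):\ \bar u_t\in I,\ \ \max_{u\in I'}\,(|B_u|+|S_u|)(t,u,\bar Y_t)\le n\Big\},
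\qquad v=\one_A\operatorname{sgn}\Gamma .
\]
By Definition \ref{adm}(2), $\bar u_t$ a.s.\ avoids any nonzero endpoint of $U$. So
these countably many sets $A$ cover $\{\bar u\ne0\}$ up to a null set, and it suffices to
prove that $\Gamma=0$ a.e.\ on each of them. Fix one. Note that $\Gamma$ is integrable on
$A$, since $\bar B_u$, $\bar S_u$ and $\kappa$ are bounded there.

The second lemma says that we may move $\bar u$ essentially in the direction $v$.

\begin{lemma}\label{perturb}
Along some sequence $\ep\downarrow0$ in $(0,1/n)$ there are processes $v^\ep$, with
$v_t^\ep\in\{0,v_t\}$ and $v^\ep\to v$ in measure, such that $u^\ep=\bar u+\ep v^\ep$ is
admissible. Its state is $X^\ep=\bar Xe^{\Delta}$, where $\Delta=\Delta^\ep$ satisfies
$\EE\sup_t\Delta_t^2=O(\ep^2)$.
\end{lemma}

\begin{proof}
Let $\zeta$ be $\zeta_+$ or $\zeta_-$ according to the sign of $I$. If $\zeta$ is $C^2$
on $(0,\infty)$, take $v^\ep=v$. In general $\zeta'$ is continuous and monotone, so
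$\zeta''$ exists Lebesgue-a.e. By Fubini's theorem, for almost every $\ep\in(0,1/n)$ the
quantity $|\zeta''(|\bar u+\ep v|)|$ is defined and finite a.e.\ on $\{v\ne0\}$. For such
$\ep$, put $v^\ep=v$ where this quantity is at most $N_\ep$, and $v^\ep=0$ elsewhere,
with $N_\ep$ so large that $\{v^\ep\ne v\}$ has measure at most $\ep$.

At each $(t,\omega)$, either $u^\ep=\bar u$ or both lie in $I'$. In particular $u^\ep$ is
$U$-valued, lies in $L^4$, and has the sign of $\bar u$. We check Definition \ref{adm}.
If $u_t^\ep=c\ne0$, then $\bar u_t\in\{c,c\pm\ep\}\setminus\{0\}$, which is a null event.
This gives (2). Where $\bar u_t\in I'$, the integrands in (3) and (4) for $u^\ep$ are
bounded for each fixed $\ep$. Where $\bar u_t\notin I'$, they equal those for $\bar u$,
because moving mass within the interval $I'$ changes no rank outside it. This gives (3)
and (4).

Finally, $\bar Xe^\Delta$ solves \eqref{state} under $u^\ep$ if and only if $\Delta_0=0$
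and
\begin{equation}\label{Delta}
d\Delta_t=\big(B(t,u_t^\ep,\bar Y_t+\Delta_t)-\bar B\big)dt
+\big(S(t,u_t^\ep,\bar Y_t+\Delta_t)-\bar S\big)dW_t .
\end{equation}
These coefficients are Lipschitz in $\Delta$ by (H.4), and are bounded by $n\ep$ at
$\Delta=0$ by the choice of $A$. Thus (S) gives (1) and the estimate.
\end{proof}

Now we apply Lemma \ref{quantile} to each term of the objective.

\begin{lemma}\label{increment}
Along the same sequence,
\[
J(u^\ep)-J(\bar u)\ge\EE[P_T\Delta_T]+\ep\,\EE\int_0^T\kappa_tv_t^\ep\,dt+o(\ep).
\]
\end{lemma}

\begin{proof}
We use the fact that the rank $F_\xi(\xi)$ does not change when $\xi$ is replaced by a
strictly increasing function of $\xi$.

\emph{Terminal term.} Let $\Lambda(y)=\ln l(e^y)$. Its derivative is continuous and takes
values in $(0,1]$. Take $\xi=\Lambda(\bar Y_T)$, $\xi^\ep=\Lambda(\bar Y_T+\Delta_T)$ and
$f(z)=e^zw'(1-F_\xi(z))$. Then $|\xi^\ep-\xi|\le|\Delta_T|$. By Assumption \ref{ass},
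$f(\xi)\in L^2$ and $\xi,\xi^\ep$ have no atoms. By \eqref{rank} and convexity of the
exponential, the increment of the terminal term is
\[
\int_0^1\big(e^{G^\ep}-e^{G}\big)w'(1-s)\,ds\ge\int_0^1f(G)(G^\ep-G)\,ds
=\EE\big[f(\xi)(\xi^\ep-\xi)\big]+o(\ep).
\]
By (R) we may replace $\xi^\ep-\xi$ by $\Lambda'(\bar Y_T)\Delta_T$, and
$f(\xi)\Lambda'(\bar Y_T)=P_T$.

\emph{Running terms.} Fix $t$ and a sign. Take $\xi=\zeta_\pm(\bar u_t^\pm)$,
$\xi^\ep=\zeta_\pm((u_t^\ep)^\pm)$ and the bounded function
$f(z)=\varpi_\pm'(1-F_\xi(z))$. Then $|\xi^\ep-\xi|\le C\ep$ with $C$ independent of $t$.
The two variables vanish on the same event and have no positive atoms. So $G$ and $G^\ep$
vanish on the same interval, and \eqref{rank} applies to both outside it. The increment of
$\EE[\xi\,\varpi_\pm'(1-F_\xi(\xi))]$ is therefore
\begin{align*}
\int_0^1(G^\ep-G)\,\varpi_\pm'(1-s)\,ds&=\int_0^1f(G)(G^\ep-G)\,ds
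=\EE\big[f(\xi)(\xi^\ep-\xi)\big]+o(\ep)\\
&=\pm\ep\,\EE\big[\kappa_tv_t^\ep\one_{\{\pm\bar u_t>0\}}\big]+o(\ep).
\end{align*}
The last step uses the uniform continuity of $\zeta_\pm'$ on compact subsets of
$(0,\infty)$. Since $\|G^\ep-G\|_2\le C\ep$, all these terms are $O(\ep)$ uniformly in
$t$, so dominated convergence allows us to integrate in $t$. Subtracting the loss term
from the gain term gives $\ep\,\EE\int_0^T\kappa_tv_t^\ep\,dt+o(\ep)$.
\end{proof}

It remains to apply It\^o's product rule.

\begin{proof}[Proof of Theorem \ref{thm}]
The drift in \eqref{Delta} equals
$(\bar B_y+\theta_1)\Delta+(\bar B_u+\theta_2)\ep v^\ep$, where
\[
\theta_1=\int_0^1B_y(t,u^\ep,\bar Y+\lambda\Delta)\,d\lambda-\bar B_y,\qquad
\theta_2=\int_0^1B_u(t,\bar u+\lambda\ep v^\ep,\bar Y)\,d\lambda-\bar B_u .
\]
Define $\theta_3,\theta_4$ in the same way from $S$. The $\theta_i$ are uniformly bounded,
by (H.4) and the choice of $A$, and they tend to $0$ in measure by continuity of the
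derivatives. Apply the product rule to $P\Delta$, using \eqref{logadjoint}. The stochastic
integral has mean zero by the Burkholder--Davis--Gundy inequality, since $P$ and $\Delta$
have square-integrable suprema and diffusion coefficients. The terms in $\bar B_y$ and
$\bar S_y$ cancel, leaving
\begin{align*}
\EE[P_T\Delta_T]={}&\ep\,\EE\int_0^T(P\bar B_u+Q\bar S_u)v^\ep\,dt\\
&+\EE\int_0^T\big((P\theta_1+Q\theta_3)\Delta+(P\theta_2+Q\theta_4)\ep v^\ep\big)dt .
\end{align*}
The second line is $o(\ep)$ by (R). Optimality and Lemma \ref{increment} now give
\[
0\ge J(u^\ep)-J(\bar u)\ge\ep\,\EE\int_0^T\Gamma_tv_t^\ep\,dt+o(\ep).
\]
Dividing by $\ep$ and letting $\ep\downarrow0$, we obtain
$\EE\int_0^T\one_A|\Gamma_t|\,dt\le0$. Hence $\Gamma=0$ a.e.\ on $A$.
\end{proof}

\begin{remark}
If $b_x$ and $\sigma_x$ are bounded, our $(p,q)$ is the usual square-integrable solution
of \eqref{adjoint}. Indeed, $P_T\in L^8$ implies that $\sup_t|P_t|$ and
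$(\int_0^TQ_t^2dt)^{1/2}$ lie in $L^8$ \cite[Section 5]{EPQ}. Moreover $B$ and $S$ are then
bounded, so $\sup_t\bar X_t^{-1}$ has moments of all orders.
\end{remark}

\section{Application}

The first example shows what is gained by assuming (H.4) instead of bounded state
derivatives.

\begin{example}
Let $U=\RR$, $b=x(r+\mu u)$ and $\sigma=\nu ux$, with constants $r,\mu$ and $\nu\ne0$. Then
$\sigma_x$ is unbounded, but $B_y=S_y=0$. Equation \eqref{logadjoint} says that $P$ is the
martingale with terminal value $P_T$ and that $dP=Q\,dW$. Under (H.2), (H.3) and
Assumption \ref{ass}, an optimal control must satisfy
\[
(\mu-\nu^2\bar u_t)P_t+\nu Q_t+\kappa_t=0\qquad\text{a.e. on }\{\bar u\ne0\}.
\]
\end{example}

The second example shows that Theorem \ref{thm} becomes false if (H.4) is deleted. The
reason is that (H.1) allows explosion, so Definition \ref{adm}(1) can conceal a state
constraint.

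\begin{example}\label{counter}
Take $T=5$, $x_0=9$, $U=[-4,0]$, $\zeta_\pm(x)=l(x)=\sqrt x$, and let all distortions be
the identity. Let $\psi$ be smooth on $U$ with $0\le\psi(u)\le\sqrt{|u|}$, and
$\psi(u)=\sqrt{|u|}$ on $[-4,-1]$. Let $0\le g\in C_c^\infty(0,\infty)$ equal $2\sqrt x$ on
$[1,49]$, and let $h(x)=((x-36)^+)^2$. The coefficients
\[
\begin{array}{c|ccccc}
t&[0,1)&[1,2)&[2,3)&[3,4)&[4,5]\\\hline
b&0&2\psi(u)g(x)&(\psi(u)-2)g(x)&h(x)&x/4\\
\sigma&0&0&h(x)&0&x
\end{array}
\]
satisfy (H.1).

Every admissible control has $X_2\le36$ a.s. Suppose otherwise. On $\{X_2>36\}$, the
process $V=1/(X-36)$ satisfies $dV=-dW+(V^{-1}-V^2b)\,dt$ on $[2,3]$ as long as $X>36$. The
drift is bounded while $V$ stays in a compact subset of $(0,\infty)$, so Girsanov's theorem
gives $\PP(X_3>37)>0$. On this event the solution of $dX=h(X)\,dt$ explodes before time
$4$, a contradiction.

Conversely, if $X_2\le36$ a.s., there is a unique solution on $[0,5]$, with
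\[
\sqrt{X_2}=3+2\int_1^2\psi(u_t)\,dt,\qquad
\sqrt{X_3}=\sqrt{X_2}-2+\int_2^3\psi(u_t)\,dt\in[1,6],
\]
and $X_5=X_3\exp(W_5-W_4-\frac14)$. Thus Assumption \ref{ass} holds and
$\EE\sqrt{X_5}=\EE\sqrt{X_3}$. Consequently
\[
J(u)\le\EE\Big[\sqrt{X_3}-\int_1^3\psi(u_t)\,dt\Big]
=\tfrac12\big(\EE\sqrt{X_2}-1\big)\le\tfrac52 .
\]
Put $\eta=\frac12\tanh W_1$. Let $\bar u_t=-(\frac32+\eta)^2$ on $[1,\frac32)$,
$\bar u_t=-(\frac32-\eta)^2$ on $[\frac32,3)$, and $\bar u_t=0$ otherwise. Then
$\bar X_2=36$, the control $\bar u$ is admissible, and $J(\bar u)=\frac52$. So $\bar u$ is
optimal.

On $[1,3)$ we have $\sigma_u=0$ and $-\kappa_t=\psi'(\bar u_t)\ne0$. Hence \eqref{smp} would
force $p_t=1/(2g(\bar X_t))$ a.e.\ on $[1,2)$ and $p_t=1/g(\bar X_t)$ a.e.\ on $[2,3)$. The
one-sided limits at $t=2$ are $1/24$ and $1/12$. This is impossible, since every solution
$p$ of \eqref{adjoint} has continuous paths.
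\end{example}

\section{Concluding Remarks}

Under (H.4), the maximum principle of \cite{LX} follows from Lemma \ref{quantile} and
$L^2$ stochastic calculus. The proof also shows which hypotheses matter. It does not use
the Inada conditions, the Lipschitz continuity of the derivatives in (H.1), or any
continuity of $\varpi_\pm'$ and $w'$. Of the moment bounds in Assumption \ref{ass}, it uses
only that $l(\bar X_T)w'(1-F_{\bar X_T}(\bar X_T))$ is square integrable. Condition (4) of
Definition \ref{adm} enters only because the perturbed control has to satisfy it too. As in
\cite{LX}, the theorem says nothing on the set $\{\bar u=0\}$.

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces
and in the Space of Probability Measures}, Birkh\"auser, Basel, 2005.

\bibitem{CW} X.-R. Cao and X. Wan, Sensitivity analysis of nonlinear behavior with distorted
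probability, \emph{Math. Finance} 27 (2017), 115--150.

\bibitem{Ca} G. Carlier, Differentiability properties of rank linear utilities,
\emph{J. Math. Econom.} 44 (2008), 15--23.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential
equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{IH} J. Isoh\"at\"al\"a and W. B. Haskell, Risk aware minimum principle for optimal
control of stochastic differential equations, arXiv:1812.09179.

\bibitem{JZ} H. Jin and X. Y. Zhou, Behavioral portfolio selection in continuous time,
\emph{Math. Finance} 18 (2008), 385--426.

\bibitem{LX} Q. Liang and J. Xiong, Stochastic maximum principle under probability
distortion, arXiv:1710.11432.

\bibitem{MT} J. Mossino and R. Temam, Directional derivative of the increasing rearrangement
mapping and application to a queer differential equation in plasma physics,
\emph{Duke Math. J.} 48 (1981), 475--495.

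\bibitem{TK} A. Tversky and D. Kahneman, Advances in prospect theory: cumulative
representation of uncertainty, \emph{J. Risk Uncertain.} 5 (1992), 297--323.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB
Equations}, Springer, New York, 1999.

\end{thebibliography}
\end{document}
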